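\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\II}{\mathcal{I}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\lv}{\mathsf{lv}}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\lst}{\mathit{lst}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{HTN Acting without Partial-Replacements:\\
A Short Proof of the Link to HTN Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Task Network (HTN) planning finds a full decomposition before any action is performed, whereas HTN acting interleaves decomposition with execution and replaces methods that become blocked. The main theorem about de Silva's formalism for HTN acting states that the HTN solutions are exactly the action sequences of the successful traces that never replace a partly executed method. We give a short, self-contained proof. The tests that a trace applies to a surviving constraint depend only on the final decomposition tree and the order of its leaves, so both directions follow from one six-row table. The proof covers variables, recursion, and possibly negated ordering, before, after and between constraints. It uses the formalism's assumptions on methods (conjunctive constraints, at least two tasks, no after-constraint on a final task). It also makes explicit three provisos without which the statement is false: the constraints of the initial network are restricted similarly, no task is on both sides of a negated ordering constraint, and a negated between-constraint is not discharged before its interval opens.
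\end{abstract}

\section{Introduction}

Hierarchical Task Network (HTN) planning \cite{EHN94,EHN96} solves a problem by reducing abstract tasks to actions and then ordering those actions subject to constraints. An agent in the Belief-Desire-Intention (BDI) tradition instead acts while parts of its hierarchy are still abstract, and tries another recipe when the chosen one gets stuck. De Silva's \emph{HTN acting} \cite{dS18} gives this behaviour a semantics in the language of HTN planning. Its main theorem \cite[Theorem~2]{dS18} says that planning and successful acting yield the same action sequences, provided the agent never abandons a recipe that it has begun to execute.

The proof in \cite{dS18}, the only one we know of, transforms sequences of steps. A preliminary theorem eliminates replacements one at a time, rebuilding the trace from the point where the discarded method was chosen. Two further inductions then convert between traces and sequences of reductions, and one of them relies on a cited result that reductions can be reordered.

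There are related results for formalisms without replacement. H\"oller et al.\ \cite{HBBB20} prove progression search sound and complete for partially ordered HTNs, and Xiao et al.\ \cite{XHPWS17} use a progression operator for HTNs with state constraints and task insertion. Closest to our argument, Oates \cite[Proposition~2]{Oates26} characterises the runs of SHOP2 on ground problems with method preconditions, by replaying a solution along the ancestors of each successive action. Our forward direction is a replay of the same kind, as is de Silva's. We also borrow decomposition trees from Geier and Bercher \cite{GB11}, and the evaluation of constraints by first and last positions from Erol et al.\ \cite{EHN96} and from work on plan verification \cite{BMC18}.

Our contribution is a proof that never transforms a trace. We show that a configuration is a decomposition tree with some leaves executed, and that a replacement merely regrows a subtree with no executed leaf. Regrowing cannot change when a surviving task starts or finishes, and these are the only events to which a constraint reacts. What remains is to compare the acting and planning conditions for six forms of constraint. We use no result from earlier work. The theorem is proved under the assumptions of \cite{dS18} and the three provisos in the abstract. Those provisos are not stated in \cite{dS18}, and Proposition~\ref{prop:needed} shows, with networks of at most two actions, that they cannot be omitted.

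\section{Background: HTN Planning}

We recall the definitions of \cite{EHN96,dS18} in a compact notation. The language is function-free and has at least one constant. A \emph{state} is a set of ground atoms, and a \emph{domain} $\DD$ consists of operators and methods. A task is either \emph{non-primitive} or an \emph{action}. The operator of an action gives it a precondition, an add-list and a delete-list, and every variable of these lists or of the action occurs in the precondition.

A \emph{task network} $[S,\phi]$ has a non-empty finite set $S$ of uniquely labelled tasks $(n:t)$, which we often identify with their labels, and a conjunction $\phi$ of constraints, which we treat as a set. The forms of constraint are listed in Table~\ref{tab:rules}. There $l$ is a literal, and the \emph{endpoints} $X$ and $Y$ are non-empty sets of labels in $S$. They abbreviate $\lst[X]$, the last action yielded by $X$, and $\fst[Y]$, the first action yielded by $Y$. A single label $n$ stands for $\{n\}$. We write $\neg(l,Y)$ as $(\neg l,Y)$ and $\neg(X,l)$ as $(X,\neg l)$, since neither planning nor acting distinguishes them. Variable bindings are state-constraints on equality literals.

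A \emph{method} pairs a non-primitive task, whose arguments are distinct variables, with a task network called its \emph{body}. The set $\rel(t,\DD)$ contains the body of each method for the symbol of $t$, with the arguments of $t$ substituted and with all labels and all other variables replaced by names never used before. As method arguments are distinct variables, for any substitution $\theta$ not involving the new names we have
\begin{equation}\label{eq:lift}
\rel(t\theta,\DD)=\rel(t,\DD)\theta .
\end{equation}
To \emph{reduce} $(n:t)$ with $[S',\phi']\in\rel(t,\DD)$ is to replace $n$ by the members of $S'$, both in $S$ and in every endpoint, and to add $\phi'$ to the constraints.

Let $a_1,\ldots,a_m$ enumerate the tasks of a ground network that contains only actions. Starting from a state $\II_1=\II$, let $\II_{i+1}$ be the result of applying the delete-list and then the add-list of $a_i$ to $\II_i$. For a given constraint, put
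\[
e=\max\{i\mid a_i\in X\},\qquad b=\min\{i\mid a_i\in Y\}.
\]
The sequence of actions is a \emph{completion} if each $\II_i$ satisfies the precondition of $a_i$ and each constraint is true according to Table~\ref{tab:rules}. The set $\sol(d,\II,\DD)$ of \emph{solutions} consists of the completions of the ground instances of networks obtained from $d$ by zero or more reductions.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cl|l|ll}
 & & \multicolumn{1}{c|}{Planning} & \multicolumn{2}{c}{Acting: action $a$ in state $\II$}\\
 & Constraint & true iff & vetoes $a$ iff & deleted by $a$ iff\\ \hline
1 & $(X\prec Y)$ & $e<b$ & $a\in Y$ & $X=\{a\}$\\
2 & $\neg(X\prec Y)$ & $b\le e$ & $X=\{a\}$ & $a\in Y$\\
3 & $(l,Y)$ & $\II_b\models l$ & $a\in Y$, $\II\not\models l$ & $a\in Y$\\
4 & $(X,l)$ & $\II_{e+1}\models l$ & $X=\emptyset$, $\II\not\models l$ & $X=\emptyset$\\
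5 & $(X,l,Y)$ & $\II_i\models l$ whenever $e<i\le b$ & $X=\emptyset$, $\II\not\models l$ & $a\in Y$\\
6 & $\neg(X,l,Y)$ & $\II_i\not\models l$ for some $e<i\le b$ & $a\in Y$, not deleted by $a$ & $X=\emptyset$, $\II\not\models l$
\end{tabular}
\caption{Ordering (1, 2), before (3), after (4) and between (5, 6) constraints. Commas in conditions mean `and'.}
\label{tab:rules}
\end{table}

\subsection*{A Running Example}

A courier has tasks $(A:\mathit{deliver})$, $(B:\mathit{beep})$ and $(C:\mathit{report})$, with the constraint $(A\prec C)$. One method for $A$ takes the lift. It has actions $1$ and $2$, and constraints $(1\prec2)$ and $(\mathit{liftOn},1)$. Another takes the stairs, and has actions $3$ and $4$ with $(3\prec4)$. No action has a precondition or an effect, and $\II=\emptyset$. The solutions are obtained by inserting $B$ anywhere in $3\cdot4\cdot C$.

\section{Preliminaries and Assumptions}
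\label{sec:assume}

We fix a domain $\DD$, a state $\II$ and an initial network $d$, and assume the following.
\begin{itemize}
\item[(A1)] Network $d$ and all method-bodies are conjunctions of constraints of the forms in Table~\ref{tab:rules}. In a method-body, every endpoint is a single label.
\item[(A2)] Every method-body has at least two tasks.
\item[(A3)] If $d$ or a method-body contains $(X,l)$, then it also contains $(X\prec Y)$ for some $Y$.
\item[(A4)] In every constraint $\neg(X\prec Y)$, the sets $X$ and $Y$ are disjoint.
\end{itemize}
For method-bodies, (A1)--(A3) are assumed in \cite{dS18}. There (A3) takes a stronger form: one task is ordered after all the others and has no after-constraint (we count negated ones too). We do not need the further assumption of \cite{dS18} that orderings are consistent. On the other hand, \cite{dS18} leaves the form of $d$ unstated, although its rules are written only for conjunctions. It also omits (A4), which in a method excludes just the tautology $\neg(n\prec n)$.

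\section{The Formalism of HTN Acting}

We now restate the acting semantics. A \emph{configuration} consists of a network $[S,\phi]$, a state, a set $R$ of \emph{reduction couples}, and the composition $\theta$ of the substitutions applied so far. A couple $\tuple{L,D}$ records the tasks $L$ to which some task has been reduced, including executed ones, and its untried bodies $D$. During acting, $S$ and the endpoints $X$ may become empty. (An executed label left in a constraint is treated in \cite{dS18} like $\lst[\emptyset]$, and we write $\emptyset$ for both.)

\begin{definition}[Execution via Reduction]
Take a non-primitive $(n:t)\in S$ that is \emph{primary}, i.e., no $(X\prec Y)\in\phi$ has $n\in Y$, and a body $d'=[S',\phi']\in\rel(t,\DD)$. Reduce $n$ with $d'$, replace $n$ by the members of $S'$ in all couples, and add the couple $\tuple{S',\rel(t,\DD)\setminus\{d'\}}$.
\end{definition}

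\begin{definition}[Execution via Action]
Take an action $a\in S$, and a substitution that grounds its precondition, the literal of every $(l,Y)\in\phi$ with $a\in Y$, and the literal of every state-constraint with $X=\emptyset$. Under this substitution, the precondition must hold in the current state and no constraint may \emph{veto} $a$ (Table~\ref{tab:rules}). Delete the constraints indicated in the table, remove $a$ from $S$ and from the remaining endpoints, apply the substitution to the network and to $R$, and update the state.
\end{definition}

This is Definitions~5--8 of \cite{dS18}, sorted by form of constraint. The vetoes in rows 1 and 2 say that $a$ is not primary, and those in rows 3--5 that it is not applicable. The deletions are the `realised' constraints, together with the trivially true between-constraints of footnote~7 in that paper. A constraint with $a\in Y$ either vetoes $a$ or is deleted, so only endpoints $X$ ever shrink. Row 6 is left out of the formal definitions in \cite{dS18} and only sketched in its footnote~6. Our rule follows that sketch once $X$ has finished, and vetoes starting $Y$ any earlier. This veto is the third proviso in the abstract.

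\begin{definition}[Execution via Complete-Replacement]
Take a couple $\tuple{L,D}\in R$ such that $L\subseteq S$ and $L$ is blocked, and a body $d'=[S',\phi']\in D$. Remove $d'$ from $D$. Replace $L$ by $S'$ in $S$, and in every endpoint and couple that contains all of $L$. Then discard every constraint and couple that still mentions a member of $L$, and add $\phi'$.
\end{definition}

This is the case $L\subseteq S$ of Definitions~9--11 of \cite{dS18}. `Blocked' means that $L$ has primary tasks but none of them can be executed or reduced; we shall not use this condition. The other case, $L\not\subseteq S$, is a \emph{partial-replacement}.

A \emph{partial-replacement free trace} of $d=[S_d,\phi_d]$, henceforth a \emph{trace}, is a finite sequence of configurations linked by the three kinds of execution above. It starts with $d$, $\II$, $R=\{\tuple{S_d,\emptyset}\}$ and the empty substitution. A trace $\TT$ is \emph{successful} if its last network has no tasks, and $\act(\TT)$ is the sequence of ground actions that it executes.

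In our example, the courier may reduce $A$ with the lift method, execute $B$, replace the blocked set $\{1,2\}$ by $\{3,4\}$, and execute $3$, $4$ and $C$. The left endpoint of $(A\prec C)$ becomes $\{1,2\}$, then $\{3,4\}$, then $\{4\}$. At each moment it is the set of unexecuted leaves under $A$, which is the pattern that we now establish in general.

\section{Properties of the Formalism}

We describe planning and acting by means of the same trees.

\begin{definition}[Decomposition Tree]
A \emph{decomposition tree} is a finite tree whose root carries $d$ and whose other nodes are labelled tasks. Each inner node $(n:t)$ carries a body in $\rel(t,\DD)$. The children of a node are the tasks of the network that it carries, and the \emph{constraints of the tree} are those of all the networks carried. For a node or set of nodes $U$, we denote by $\lv(U)$ the set of leaves at or below $U$.
\end{definition}

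\begin{definition}[Schedule]
A \emph{schedule} consists of a decomposition tree $\Delta$ whose leaves are all actions, a substitution $\gamma$ that grounds $\Delta$, and an enumeration $a_1,\ldots,a_m$ of the leaves. Its \emph{plan} is $a_1\gamma\cdots a_m\gamma$, and its states $\II_i$ are those of the plan. A constraint of $\Delta$ is evaluated under $\gamma$, with $e$ and $b$ computed from $\lv(X)$ and $\lv(Y)$. The schedule is \emph{valid} if all preconditions hold and all constraints of $\Delta$ are true.
\end{definition}

Attaching a body at a leaf $n$ replaces $n$ by its children in every set $\lv(U)$, just as reduction does in every endpoint. Hence
\begin{equation}\label{eq:sol}
\sol(d,\II,\DD)\text{ is the set of plans of valid schedules.}
\end{equation}

The first lemma gives the corresponding description of acting. The \emph{residue} of a constraint of a tree is obtained by replacing each endpoint $U$ with the set of unexecuted leaves in $\lv(U)$.

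\begin{lemma}\label{lem:tree}
The configurations of a trace can be given decomposition trees as follows. A reduction attaches a body at a leaf, an action leaves the tree unchanged, and a complete-replacement cuts off everything below a node that has no executed leaf under it and attaches a new body there. In each configuration, once $\theta$ is applied to the tree,
\begin{itemize}
\item[(a)] $S$ is the set of unexecuted leaves;
\item[(b)] $\phi$ consists of the residues of the tree's constraints that no action has deleted; and
\item[(c)] each couple $\tuple{L,D}$ with $D\ne\emptyset$ has $L=\lv(n)$ and $D\subseteq\rel(t,\DD)$ for some inner node $(n:t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with the root and its children. Reductions and actions preserve (a)--(c) by their definitions, with \eqref{eq:lift} accounting for $\theta$.

Consider a complete-replacement of $L$. By (c), $L=\lv(n)$ for some $n$, and the new body can be attached at $n$. By (a), no leaf in $L$ is executed. If a node $u$ is strictly below $n$, then $\lv(u)$ is a non-empty \emph{proper} subset of $L$, because $n$ has at least two children (A2). The couples of such nodes are therefore discarded, and so are the constraints carried at or below $n$, whose endpoints are single such nodes (A1). For any other node $u$, the set $\lv(u)$ contains $L$ or is disjoint from it. So all other couples and constraints are kept, with the new children of $n$ in place of $L$. This is exactly the effect of regrowing the tree at $n$.
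\end{proof}

We say that a trace \emph{follows} a schedule if it executes a prefix of $a_1,\ldots,a_m$, its last substitution can be instantiated further to give $\gamma$, and $\Delta$ arises from its last tree by attaching zero or more bodies. The next lemma shows that such a trace treats the constraints of $\Delta$ in a way determined by the schedule alone.

\begin{lemma}\label{lem:veto}
Let a trace follow a schedule, let $c$ be a constraint of the schedule's tree $\Delta$, and define $r$ and $V(i)$ by the following table, with $l$ read as $l\gamma$ and $\min\emptyset=\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cl|l|l}
 & $c$ & $r$ & $V(i)$\\ \hline
1 & $(X\prec Y)$ & $e$ & $i\le e$ and $a_i\in\lv(Y)$\\
2 & $\neg(X\prec Y)$ & $b$ & $i=e\le b$\\
3 & $(l,Y)$ & $b$ & $i=b$ and $\II_i\not\models l$\\
4 & $(X,l)$ & $e+1$ & $i=e+1$ and $\II_i\not\models l$\\
5 & $(X,l,Y)$ & $b$ & $e<i\le b$ and $\II_i\not\models l$\\
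6 & $\neg(X,l,Y)$ & $\min\{j>e\mid \II_j\not\models l\}$ & $i<r$ and $a_i\in\lv(Y)$
\end{tabular}
\end{center}
\begin{itemize}
\item[(a)] An executed action $a_i$ deletes $c$ if and only if $i=r$.
\item[(b)] In a configuration where exactly $a_1,\ldots,a_{i-1}$ have been executed and $a_i\in S$, constraint $c$ vetoes $a_i$ under $\gamma$ if and only if $V(i)$ holds.
\item[(c)] If $c$ is true, then $V(i)$ fails for all $i\in[1,m]$. The converse holds unless $c$ is an after-constraint with $e=m$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a configuration as in (b), with tree $\Delta'$. Every executed action and every evaluated literal was ground when used, so it equals its instance under $\gamma$. In particular, the current state is $\II_i$.

If $c$ is not yet in $\Delta'$, then none of $a_1,\ldots,a_i$ lies at or below its endpoints. So $i$ is smaller than $e$ and $b$ (where these are defined), $i<r$, and $V(i)$ fails, as required.

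Otherwise, let $U$ be an endpoint of $c$. Each attachment or regrowth on the way from $\Delta'$ to $\Delta$ either leaves $\lv(U)$ alone or exchanges a non-empty subset of it for another non-empty set. Neither set contains any of $a_1,\ldots,a_i$, since these remain leaves throughout. Thus the statements $a_i\in\lv(U)$ and $\lv(U)\subseteq\{a_1,\ldots,a_j\}$, for $j\le i$, hold in $\Delta'$ exactly when they hold in $\Delta$. The endpoints $X'$ and $Y'$ of the residue of $c$ therefore satisfy
\[
X'=\emptyset\iff e<i,\qquad
X'=\{a_i\}\iff e=i,\qquad
a_i\in Y'\iff a_i\in\lv(Y),
\]
where the right-hand sides refer to $\Delta$. Substitute these into the acting columns of Table~\ref{tab:rules}. In each row the deletion condition first holds at $i=r$, which gives (a). By Lemma~\ref{lem:tree}(b), the residue is then present exactly while $i\le r$. The veto condition together with $i\le r$ is $V(i)$, which gives (b).

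For (c), compare $V$ with the planning column of Table~\ref{tab:rules}. In rows 1 and 6, $V$ holds somewhere exactly when $V(b)$ does, i.e., when $b\le e$ and $b<r$ respectively; each says that $c$ is false. In row 2, $V$ holds somewhere exactly when $e\le b$, which means $e<b$ by (A4). In rows 3--5, $V(i)$ says that $l$ fails in a state $\II_i$ where $c$ requires it. That state has $i\le m$, except in row 4 with $e=m$.
\end{proof}

We can now prove Theorem~2 of \cite{dS18}.

\begin{theorem}\label{thm:main}
Let $\DD$ be a domain, $\II$ a state and $d$ a task network satisfying (A1)--(A4), with execution as defined in Section~4. Then $\sigma\in\sol(d,\II,\DD)$ if and only if $\sigma=\act(\TT)$ for some successful, partial-replacement free execution trace $\TT$ of $d$ from $\II$ relative to $\DD$.
\end{theorem}

\begin{proof}
\textbf{($\Longrightarrow$)} By \eqref{eq:sol}, $\sigma$ is the plan of a valid schedule. We build a trace that follows it, without replacements, naming the unused alternative bodies apart from $\Delta$. Suppose that $a_1,\ldots,a_{i-1}$ have been executed, and let $n$ be the leaf of the current tree on the path to $a_i$ in $\Delta$.

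If $n\ne a_i$, then $n$ is primary. For otherwise some undeleted $(X\prec Y)$ has $a_i\in\lv(Y)$, and Lemma~\ref{lem:veto}(a) gives $b\le i\le e$, contrary to validity. So by \eqref{eq:lift} we can reduce $n$ with its body in $\Delta$, and repeat until $n=a_i$. The precondition of $a_i$ holds by validity, and nothing vetoes $a_i$ by Lemma~\ref{lem:veto}(b,\,c). We execute it, using $\gamma$ restricted to the variables of the current network. After $a_m$ no task remains, and the trace has performed $\sigma$.

\smallskip\noindent
\textbf{($\Longleftarrow$)} Let $\Delta$ be the last tree of $\TT$. As $\TT$ is successful, all leaves of $\Delta$ have been executed. Enumerate them in order of execution, and instantiate the last substitution further to a grounding $\gamma$ of $\Delta$. This is a schedule with plan $\act(\TT)$, and $\TT$ follows it. Every precondition held and no executed action was vetoed. By Lemma~\ref{lem:veto}(b,\,c), every constraint of $\Delta$ is therefore true, except possibly an after-constraint $(X,l)$ with $e=m$. There is no such constraint, since (A3) supplies an ordering $(X\prec Y)$, whose truth gives $e<b\le m$. The schedule is thus valid, and $\act(\TT)\in\sol(d,\II,\DD)$ by \eqref{eq:sol}.
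\end{proof}

The last result shows that our provisos correct the literal statement in \cite{dS18}, and are not a price paid for the shorter proof.

\begin{proposition}\label{prop:needed}
Theorem~\ref{thm:main} becomes false if \textit{(i)} $d$ is exempted from (A1) or from (A3); \textit{(ii)} (A4) is dropped; or \textit{(iii)} row 6 lets an action in $Y$ proceed whenever $\neg l$ holds, even though $X\neq\emptyset$.
\end{proposition}

\begin{proof}
Let $1$ and $2$ be actions with no preconditions or effects, let $p$ be a ground atom, and let $\II=\emptyset$.

\textit{(i)} Neither $[\{1,2\},(p,\lst[\{1,2\}])]$ nor $[\{1\},(1,p)]$ has a solution. Both have successful traces, because the rules of \cite{dS18} never evaluate their constraints.

\textit{(ii)} The network $[\{1\},\neg(1\prec1)]$ has a solution, but its only action is vetoed.

\textit{(iii)} The network $[\{1,2\},(2\prec1)\wedge\neg(1,p,2)]$ has no solution, as $(1,p,2)$ is vacuously true in the only permitted order. The relaxed rule executes $2$ and then $1$.
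\end{proof}

\section{Discussion and Future Work}

The proof above needs one induction on traces (Lemma~\ref{lem:tree}), one table (Lemma~\ref{lem:veto}) and a direct replay. Reductions never have to be reordered, because a tree does not record their order. Replacements never have to be eliminated, because the discarded bodies are absent from the last tree. Indeed, the elimination of complete-replacements is now a consequence for successful, partial-replacement free traces: apply ($\Longleftarrow$) and then ($\Longrightarrow$). We make no claim about the more general Theorem~1 of \cite{dS18}, which also covers other traces.

Two variations need no new argument. First, (A3) was used only in the last step of the proof. It can be dropped if success also requires the after-constraints left in the last network to hold in the last state, under a common grounding, since by Lemma~\ref{lem:veto}(a) these are exactly the ones with $e=m$. Second, we never used that a replaced set is blocked, or that the new body is untried. The theorem thus holds for any policy that triggers complete-replacements, including one that re-tries a body under fresh names, an extension raised in \cite{dS18}.

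A partial-replacement cuts off executed leaves, so the last tree no longer accounts for every action performed, and the correspondence can fail \cite[Theorem~3]{dS18}. Trees that retain their abandoned branches might give a similarly direct description of such traces.

\end{document}
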